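# The Optimal Fair Classifier as a Pointwise Limit of Softmax Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Under linear group-fairness constraints, the most accurate multi-class classifier randomizes among the classes that maximize a corrected Bayes score. Zhang et al. (2026) establish this without continuity assumptions on the data. A proof has two tasks: (i) *showing that the dual problem gives the right correction*, and (ii) *splitting ties measurably so that all constraints hold together*. Existing proofs rely on subdifferential calculus for integrals, or on weak-\* compactness combined with Lagrange duality. We complete both tasks with one elementary limit. The softmax rule obtained from the smoothed dual is feasible at every temperature, and along a sequence of vanishing temperatures these rules converge at every input to an optimal classifier. The proof takes about a page and needs only one-variable calculus, Bolzano–Weierstrass and dominated convergence. It also describes the tie-breaking by finitely many parameters.

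## 1. Introduction

Classifiers used in lending, medicine and similar areas are often required to treat demographic groups alike. Common requirements, including demographic parity (DP), equal opportunity and equalized odds, are finitely many linear constraints on confusion matrices. The best accuracy attainable under them is the benchmark for any fair learning algorithm.

The main theorem of Zhang et al. (2026, Theorem 4.2) identifies a classifier attaining this benchmark, and both of their algorithms are built on it. The classifier maximizes a score whose parameter solves a finite-dimensional dual problem. The hard part of the theorem is that *ties may have positive probability*. The dual can then be nondifferentiable, and an arbitrary tie-breaking rule can violate the constraints.

Replacing the maximum by a softmax removes the ties, but gives only approximate optimality. Passing from approximately optimal classifiers to an optimal one usually calls for compactness in a function space. We observe that this is unnecessary here. Softmax rules depend on a finite-dimensional parameter, and every sequence of them has a pointwise convergent subsequence, even when the parameter diverges.

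This paper contributes the following.

- We prove the theorem of Zhang et al. in full, without subdifferentials, measurable selection, weak topologies, or any separation or minimax theorem.
- Their entropy-regularized theorem follows from an intermediate step and Jensen's inequality.
- The proof gives an explicit radius for the dual domain and a finite description of the randomization on ties.

## 2. Related Work

**Optimal fair classifiers.** Xian and Zhao (2024) derive the optimal multi-class rule when the best class is almost surely unique. Zhang et al. (2026) allow ties. They compute the subdifferential of the dual by Danskin's formula and Bertsekas's (1973) theorem on interchanging subdifferentials and expectations. The latter supplies the measurable tie-breaking rule.

**Generalized Neyman–Pearson lemmas.** The theorem belongs to a line of results going back to Dantzig and Wald (1951). Multi-class versions are due to Charusaie and Samadi (2024) and Chzhen et al. (2025, Lemma 2.1). The last of these has the shortest earlier proof we know. It obtains an optimizer from the Banach–Alaoglu theorem and a multiplier from the Lagrange duality theorem for convex programs on vector spaces.

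**Entropic smoothing.** Feasibility of the softmax rule is known (Chzhen et al., 2024; 2025, Lemma 3.2; Zhang et al., 2026, Theorem 4.3), and our feasibility step is the same derivative computation. Those papers treat the regularized problem as a relaxation, and do not use it to prove the exact characterization. Log-sum-exp smoothing also gives a known proof of Gordan's theorem of the alternative (Borwein and Lewis, 2006, §2.2). Its zero-temperature limit for finite linear programs is studied by Cominetti and San Martín (1994).

**Limits of exponential families.** Our compactness lemma and the lexicographic form of its limits come from Geyer's (1990) theory of generalized affine functions. See Eck and Geyer (2018, Corollary 1 and Theorem 5), and also Dudík et al. (2022). We prove the lemma directly. Our contribution is to combine it with smoothing to obtain the exact theorem.

## 3. Preliminaries

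**Notation.** Let $[m]=\{1,\dots,m\}$, let $\Delta_m$ be the probability simplex, and let $e_1,\dots,e_m$ be its vertices. For $b\in\mathbb R^m$, put $\operatorname{softmax}_i(b)=\exp(b_i)/\sum_j\exp(b_j)$.

**Multi-class fair classification.** The triple $(X,A,Y)$ consists of features $X\in\mathcal X$, a group $A$ in a finite set $\mathcal A$, and a label $Y\in[m]$. Write $\omega_a=\mathbb P(A=a)>0$, and fix measurable versions of
$$p_a(x)=\mathbb P(A=a\mid X=x),\qquad \eta_i(x,a)=\mathbb P(Y=i\mid X=x,A=a).$$
Let $\eta(x)=\sum_a p_a(x)\eta(x,a)\in\Delta_m$. The class $\mathcal H$ consists of all measurable maps $h:\mathcal X\to\Delta_m$. Given $(X,A,Y)$, the prediction $\widehat Y$ has law $h(X)$.

**Performance and fairness metrics.** Let $\mathbf C^a_{ij}(h)=\mathbb P(Y=i,\widehat Y=j\mid A=a)$. For arbitrary fixed matrices $\mathbf D^{a,k}\in\mathbb R^{m\times m}$, the risk and the disparities are
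$$\mathcal R(h)=\mathbb P(\widehat Y\ne Y),\qquad \mathscr D_k(h)=\sum_{a,i,j}\mathbf D^{a,k}_{ij}\,\mathbf C^a_{ij}(h),\quad k\in[K].$$
We write $\mathscr D=(\mathscr D_1,\dots,\mathscr D_K)$.

## 4. Optimal Classifier under Fairness Constraints

This section states the results, and Appendix A contains their complete proofs. For a tolerance $\xi>0$, consider
$$\min_{h\in\mathcal H}\ \mathcal R(h)\quad\text{s.t.}\quad|\mathscr D_k(h)|\le\xi,\quad k\in[K].\tag{1}$$

**Assumption 4.1** (Feasibility). Some $h^0\in\mathcal H$ has $\mathscr D(h^0)=0$.

This is the assumption of Zhang et al. Constant classifiers satisfy it for the three criteria named in the introduction. For $\lambda\in\mathbb R^K$, their score and dual objective are
$$\beta^\lambda(x)=\sum_a p_a(x)\,\mathbf M(a,\lambda)^\top\eta(x,a),\qquad \mathbf M(a,\lambda)=\mathbf I-\frac1{\omega_a}\sum_k\lambda_k\mathbf D^{a,k},$$
$$H(\lambda)=\mathbb E\Big[\max_j\beta_j^\lambda(X)\Big]+\xi\|\lambda\|_1.$$
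The dual domain is $\Lambda=\{\lambda:\|\lambda\|_1\le B_\Lambda\}$. Zhang et al. leave $B_\Lambda$ unspecified. Their proof minimizes over $\mathbb R^K$ and shows that the minimizers are bounded, so $\Lambda$ is understood to contain a global minimizer. We make this explicit.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $\xi>0$. Then $H$ attains its minimum on $\mathbb R^K$, and every minimizer satisfies $\|\lambda\|_1\le1/\xi$. Let $\Lambda$ contain a global minimizer, as it does whenever $B_\Lambda\ge1/\xi$. For every $\lambda^*\in\arg\min_\Lambda H$, problem (1) has an optimal solution $h^*$ such that*
$$h^*(x)\in\operatorname{conv}\Big\{e_y:\ y\in\arg\max_j\beta_j^{\lambda^*}(x)\Big\}\tag{2}$$
*for all $x$. The optimal risk is $1-H(\lambda^*)$, and every optimal solution satisfies (2) almost everywhere.*

**Proof Sketch.** For $\tau>0$, smooth the dual to
$$H_\tau(\lambda)=\mathbb E\Big[\tau\log\sum_j\exp\big(\beta_j^\lambda(X)/\tau\big)\Big]+\xi\|\lambda\|_1.$$
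At a minimizer, the first-order condition says that $\operatorname{softmax}(\beta^\lambda/\tau)$ is feasible and satisfies complementary slackness. As $\tau\to0$, a subsequence of these rules converges pointwise. The limit keeps both properties and puts all its mass on maximal scores, which makes it optimal. □

The same argument covers the regularized problem. Let $\mathcal E(h)=-\mathbb E\sum_i h_i(X)\log h_i(X)$, with $0\log0=0$.

**Theorem 4.3.** *Let Assumption 4.1 hold and let $\xi,\tau>0$. Let $\Lambda$ contain a global minimizer of $H_\tau$, as it does whenever $B_\Lambda\ge(1+\tau\log m)/\xi$. For every $\lambda\in\arg\min_\Lambda H_\tau$, the rule $\operatorname{softmax}(\beta^\lambda/\tau)$ minimizes $\mathcal R-\tau\mathcal E$ subject to the constraints in (1).*

The next example shows that randomization and a condition on $B_\Lambda$ are both needed.

**Example 4.4** (DP). Let $X=A=Y$ be uniform on $\{1,2\}$, let $0<\xi<1/2$, and take
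$$\mathscr D_{i,a}(h)=\mathbb P(\widehat Y=i\mid A=a)-\mathbb P(\widehat Y=i).$$
The four disparities have the same absolute value, and the accuracy is $1/2+\mathscr D_{1,1}(h)$. The optimal accuracy is therefore $1/2+\xi$, which no deterministic rule attains. Here
$$\beta_i^\lambda(x)=\mathbb I_{i=x}+\sum_a\lambda_{i,a}(1-2\,\mathbb I_{a=x}).$$
If $B_\Lambda<1$, then (2) forces $\widehat Y=X$, which is infeasible.

## 5. Discussion

**Relation to previous work.** The three proofs handle the two tasks as follows.

| Proof | Existence of the classifier | Absence of a duality gap |
|---|---|---|
| Zhang et al. (2026) | Interchange of subdifferential and expectation | Danskin's formula and subgradient optimality |
| Chzhen et al. (2025) | Banach–Alaoglu in $L^\infty$ | Lagrange duality theorem |
| This paper | Bolzano–Weierstrass (Lemma A.1) | A one-variable derivative |

The proof of Chzhen et al. occupies fewer printed lines, because each task is delegated to a general theorem. Ours is simpler in the total argument required, since it carries out both tasks directly in about a page. It also identifies the optimizer on ties (Corollary A.2), which the other two proofs leave unspecified.

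**Strict feasibility.** Assumption 4.1 serves only to bound the multipliers. It suffices that $\xi_0=\|\mathscr D(h^0)\|_\infty<\xi$, with $\xi-\xi_0$ replacing $\xi$ in those bounds.

**Attribute-aware classifier.** Taking $(X,A)$ as the feature variable gives the attribute-aware theorem, with score $\mathbf M(a,\lambda)^\top\eta(x,a)$.

## 6. Conclusion

An optimal fair classifier can be obtained as a pointwise limit of entropy-regularized ones. This one limit yields existence, strong duality and the tie-breaking rule, whether or not the distribution has atoms.

## Appendix A. Proofs for Section 4

### A.1 Linear Formulation and a Useful Lemma

Conditioning on $X$ gives $\omega_a\mathbf C^a_{ij}(h)=\mathbb E[p_a(X)\eta_i(X,a)h_j(X)]$. Define the bounded measurable functions
$$\phi_k(x)=\sum_a\frac{p_a(x)}{\omega_a}(\mathbf D^{a,k})^\top\eta(x,a)\in\mathbb R^m.$$
Omitting the argument $X$ inside expectations, we then have
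$$1-\mathcal R(h)=\mathbb E[\eta\cdot h],\qquad \mathscr D_k(h)=\mathbb E[\phi_k\cdot h],\qquad \beta^\lambda=\eta-\sum_k\lambda_k\phi_k.\tag{3}$$
In particular, $\beta_j^\lambda(x)=(1,\lambda)\cdot z_j(x)$, where
$$z_j(x)=\big(\eta_j(x),-\phi_{1,j}(x),\dots,-\phi_{K,j}(x)\big)\in\mathbb R^{K+1}.$$

**Lemma A.1.** *Every sequence $(\theta_n)$ in a finite-dimensional Euclidean space $V$ has a subsequence along which $\theta_n\cdot v$ converges in $[-\infty,\infty]$ for all $v\in V$ simultaneously.*

*Proof.* We use induction on $\dim V$. If the sequence is bounded, as it is in dimension zero, take a convergent subsequence. Otherwise pass to a subsequence with $\|\theta_n\|\to\infty$ and $\theta_n/\|\theta_n\|\to u$, a unit vector. If $u\cdot v\ne0$, then $\theta_n\cdot v\to\pm\infty$ with the sign of $u\cdot v$. To handle all $v\in u^\perp$, apply the induction hypothesis to the orthogonal projections of the $\theta_n$ onto $u^\perp$. □

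### A.2 Complete Proof of Theorem 4.2

**(Duality.)** By (3), every $h\in\mathcal H$ and $\lambda\in\mathbb R^K$ satisfy
$$H(\lambda)-\big(1-\mathcal R(h)\big)=\mathbb E\Big[\max_j\beta_j^\lambda-\beta^\lambda\cdot h\Big]+\Big(\xi\|\lambda\|_1-\lambda\cdot\mathscr D(h)\Big).\tag{4}$$
The first term on the right is nonnegative. It vanishes exactly when $h(X)$ is almost surely supported on $\arg\max_j\beta_j^\lambda(X)$. The second term is nonnegative whenever $h$ is feasible.

**(Boundedness.)** Taking $h=h^0$ in (4) gives $H(\lambda)\ge\xi\|\lambda\|_1$. Since $H(0)\le1$, any minimizer of $H$ has $\|\lambda\|_1\le1/\xi$. The function $H_\tau$ is continuous, with $H_\tau\ge H$ and $H_\tau(0)\le1+\tau\log m$. Hence it attains its minimum, and its minimizers have $\|\lambda\|_1\le(1+\tau\log m)/\xi$.

**(Feasibility.)** Let $\lambda$ minimize $H_\tau$ and put $h=\operatorname{softmax}(\beta^\lambda/\tau)$. The integrand in $H_\tau$ has $k$-th partial derivative $-\phi_k\cdot\operatorname{softmax}(\beta^\lambda/\tau)$, which is bounded uniformly in $x$ and $\lambda$. Its expectation therefore has $k$-th partial derivative $-\mathscr D_k(h)$.

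If $\lambda_k\ne0$, minimality gives $\mathscr D_k(h)=\xi\operatorname{sign}\lambda_k$. If $\lambda_k=0$, the derivatives of $H_\tau$ in the two directions along that coordinate are $\xi\mp\mathscr D_k(h)$, and both must be nonnegative. Thus
$$\|\mathscr D(h)\|_\infty\le\xi,\qquad\lambda\cdot\mathscr D(h)=\xi\|\lambda\|_1.\tag{5}$$

**(Limit.)** Let $(\lambda^n,h^n)$ be such a pair for $\tau=1/n$, $n\ge1$, and put $\theta_n=n(1,\lambda^n)$. The $\lambda^n$ are bounded, so we may pass to a subsequence along which $\lambda^n\to\bar\lambda$ and the conclusion of Lemma A.1 holds. For every $x$ and $i$,
$$h_i^n(x)=\frac1{\sum_j\exp\big(\theta_n\cdot(z_j(x)-z_i(x))\big)}.\tag{6}$$
Each summand converges in $[0,\infty]$, and the one with $j=i$ equals $1$. So $h^n$ converges pointwise to a map $h^*$, which is measurable and takes values in $\Delta_m$. By (3) and dominated convergence, $(\bar\lambda,h^*)$ satisfies (5).

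If $\beta_j^{\bar\lambda}(x)>\beta_i^{\bar\lambda}(x)$, then the $j$-th exponent in (6), namely $n\big(\beta_j^{\lambda^n}(x)-\beta_i^{\lambda^n}(x)\big)$, tends to $+\infty$. Hence $h_i^*(x)=0$. This shows that $h^*(x)$ is supported on $\arg\max_j\beta_j^{\bar\lambda}(x)$.

**(Optimality.)** Both terms on the right of (4) vanish at $(\bar\lambda,h^*)$. For every feasible $h$ and every $\lambda$, identity (4) therefore gives
$$1-\mathcal R(h)\le H(\bar\lambda)=1-\mathcal R(h^*)\le H(\lambda).$$
Thus $h^*$ solves (1) and $\bar\lambda$ minimizes $H$.

Finally, any $\lambda^*$ as in the theorem is a global minimizer. For every optimal $h$, the left side of (4) vanishes at $(\lambda^*,h)$, so $h$ satisfies (2) almost everywhere. On the exceptional null set for $h^*$, redefine $h^*(x)=e_y$, where $y$ is the least index maximizing $\beta_y^{\lambda^*}(x)$. This changes neither risk nor disparities, and (2) now holds everywhere. □

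### A.3 Proof of Theorem 4.3

The bound on the minimizers was proved in A.2. For $b\in\mathbb R^m$ and $q\in\Delta_m$, Jensen's inequality gives
$$b\cdot q-\tau\sum_i q_i\log q_i=\tau\sum_{i:q_i>0}q_i\log\frac{\exp(b_i/\tau)}{q_i}\le\tau\log\sum_i\exp(b_i/\tau),$$
with equality at $q=\operatorname{softmax}(b/\tau)$. Let $\lambda$ be as in the theorem, so that it minimizes $H_\tau$ globally. By (3), every feasible $h$ satisfies
$$1-\mathcal R(h)+\tau\mathcal E(h)=\mathbb E[\beta^\lambda\cdot h]+\tau\mathcal E(h)+\lambda\cdot\mathscr D(h)\le H_\tau(\lambda).$$
By (5), the rule $\operatorname{softmax}(\beta^\lambda/\tau)$ is feasible and attains equality. □

### A.4 The Form of the Tie-Breaking Rule

**Corollary A.2.** *Under Assumption 4.1, there are $0\le r\le K+1$ and $u_1,\dots,u_r,w\in\mathbb R^{K+1}$ such that the following rule solves (1). Given $x$, let $S(x)$ be the set of classes $j$ for which $(u_1\cdot z_j(x),\dots,u_r\cdot z_j(x))$ is lexicographically largest. Predict $j\in S(x)$ with probability proportional to $\exp(w\cdot z_j(x))$.*

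*Proof.* Applied to the sequence $\theta_n$ in A.2, the induction in Lemma A.1 produces orthonormal directions $u_1,\dots,u_r$. It ends with projections that converge to a vector $w$. If some $u_s\cdot v$ is nonzero, then $\theta_n\cdot v\to\pm\infty$ with the sign of the first such term. Otherwise $\theta_n\cdot v\to w\cdot v$.

Substitute these limits into (6). If $i\notin S(x)$, any $j\in S(x)$ makes the denominator tend to infinity. If $i\in S(x)$, the denominator tends to $\sum_{j\in S(x)}\exp\big(w\cdot(z_j(x)-z_i(x))\big)$. The stated rule is therefore $\lim_n h^n$, which is optimal by A.2. □
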